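# Dimension-Free Byzantine Resilience with Perfect Privacy in a Constant Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminator-based federated learning achieves information-theoretic (IT) privacy with little interaction because its trust scores are given by a fixed algebraic formula. Aggregation rules whose error does not grow with the model dimension are instead iterative filters. We show that a formula suffices for high-dimensional robustness. Our rule never searches for outliers. It solves one linear system built from the means and covariances of geometrically shrinking subsamples of the updates. With $b$ corrupt updates among $n$, its squared error is $O(\frac bn\sigma^2\log 2b)$, where $\sigma^2$ is the largest eigenvalue of the honest covariance. This is optimal up to the logarithm, whereas every discriminator of the cosine similarity loses a factor $\Omega(b)$. The resulting scheme, DetFL, has perfect privacy against any coalition of fewer than $n/3$ malicious users and the federator. It uses a constant number of rounds and polynomial resources, and needs no trusted third party, root dataset or knowledge of $\sigma$. When a root dataset is available, the same formula tolerates any fraction of corrupt updates, with no dependence on the dimension.

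## I. Introduction

In federated learning (FL) [2], a federator trains a model by repeatedly aggregating updates computed by $n$ users. Private aggregation [3] hides the individual updates. Robust aggregation [4] limits the influence of $b$ corrupt ones. To have both, the robust rule must be evaluated on hidden data, so its computational structure matters as much as its accuracy.

BREA [5] and ByzSecAgg [6] evaluate distance-based rules by revealing pairwise distances. So does the IT scheme of Egger and Bitar [7], which adds nearest neighbor mixing [8]. Giskard [9] targets rules that reduce to rounds of public queries, such as the coordinate-wise median. Our starting point is the work of Xia, Hofmeister, Egger and Bitar [1]. Their schemes ByITFL and LoByITFL replace the trust score of FLTrust [10] by a polynomial *discriminator*, which can be evaluated on secret shares. They identify the design of a discriminator that is both privately computable and robust as the main challenge, and they leave meaningful guarantees under weaker assumptions open.

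Robust statistics tells us what accuracy to aim for. Let $\varepsilon=b/n$, and let $\sigma^2$ be the largest eigenvalue of the honest covariance. Squared error $\Omega(\varepsilon\sigma^2)$ is unavoidable [8]. Filtering and reweighting algorithms attain it in every dimension [11]–[13]. The guarantees of [7], [8] involve the trace of the covariance instead, which can be larger than $\sigma^2$ by a factor of order $\min\{n,d\}$ for $d$-dimensional updates.

These algorithms, and the nearly optimal ones of [14], [15], alternate between computing spectral information and rescoring individual points. The number of alternations grows with the problem size. So does the number of rounds when they are run inside generic IT computation [16]. The general technique for making the round count constant [17] provides only computational privacy. This raises the question of whether a discriminator given by a formula can be nearly as robust as a filter.

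We answer it affirmatively. The idea is to **shrink the sample instead of filtering it**. A subsample containing $r$ corrupt updates has a corrupt part of rank at most $r$, however large these updates are. Halving the sample therefore halves the number of directions that the adversary can keep uncertain. The resulting recursion uses only matrix sums and inverses, and it collapses to one linear system of polynomial size. To our knowledge, this gives the first constant-round IT private aggregation scheme with polynomial cost and nearly optimal high-dimensional error.

The closest estimator is that of Lai, Rao and Vempala [14], refined in [15]. We borrow its strategy of recursing on the high-variance directions, and we incur a similar logarithm. That estimator removes or damps outliers at every level, which is the step we eliminate. The use of trusted data on the remaining directions follows semi-verified estimation [19], [20]. Writing a rational matrix expression as a single inverse is classical, see [21]. Our protocol is assembled from known constant-round techniques [16], [18], [22], [23]. The new contributions are the estimator, its analysis, and the resulting reduction of robust aggregation to determinants.

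## II. System Model and Preliminaries

Logarithms are to base two. For a positive semidefinite matrix $W$, we write $\|v\|_W^2=v^TWv$.

### A. Federated Learning Model

In each iteration, user $i\in[n]$ submits a quantized update $x_i\in\{-q,\dots,q-1\}^d$, where $q$ is a power of two. Lengths are measured in quantization steps. The federator obtains an aggregate $\nu$. For $H\subseteq[n]$, define
$$\mu_H=\frac1{|H|}\sum_{i\in H}x_i,\qquad \Sigma_H=\frac1{|H|}\sum_{i\in H}(x_i-\mu_H)(x_i-\mu_H)^T,\qquad \sigma_H^2=\|\Sigma_H\|_{\rm op}.$$
Throughout, $1\le b<n$, $\varepsilon=b/n$ and $\alpha=1-\varepsilon$. We make no distributional assumption on the updates. The network is synchronous, with private pairwise channels and a broadcast channel, as in the verifiable secret sharing used in [1].

### B. Threat Model and Defense Goals

*1) IT privacy.* A computationally unbounded adversary controls a set $\mathcal T$ of at most $t<n/3$ users, chosen before the iteration. These users may deviate arbitrarily. Users who drop out are counted in $\mathcal T$. The federator follows the protocol, but the adversary sees its view.

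We require that the adversary's view can be simulated exactly by a party that only submits $x_{\mathcal T}$ and receives $\nu$. For any side information $Y$, this gives
$$I(x_{[n]\setminus\mathcal T};\ \text{view}\mid x_{\mathcal T},\nu,Y)=0,\tag{1}$$
which is the privacy notion of [1]. As there, no claim is made about what $\nu$ itself reveals.

*2) Byzantine resilience.* Up to $b$ updates may be corrupt or missing. They may come from $\mathcal T$ or from users with poisoned data. We require $\nu$ to be close to $\mu_H$, on the scale $\sigma_H$, for every $H$ of size $n-b$.

### C. Preliminaries

*1) Computing on shares.* We use degree-$t$ Shamir sharing over prime fields with more than $n$ elements. For $t<n/3$, the following two functionalities have perfectly secure constant-round protocols. They cost $\operatorname{poly}(n)$ field elements and may be composed sequentially and in parallel [16], [24].

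- **Share** distributes the evaluations of a polynomial of degree at most $t$ chosen by a dealer. If the dealer supplies none, the zero polynomial is used.
- **Mult** turns sharings of $y$ and $z$ into a sharing of $yz$. The adversary sees only its own shares and may choose its output shares. Subject to these shares and to the secret, the new polynomial is uniformly random.

Linear operations are local. A shared uniform element is the sum of one shared random contribution from each user. To **Open** a value, the users refresh its sharing by calling Mult with the constant $1$. They then send the refreshed shares, which the receivers decode as a Reed–Solomon codeword.

*2) Randomizing polynomials* [18], [25]. Suppose that $f$ has an arithmetic branching program of size $s$ over a finite field. Then there is an explicit vector $\hat f(y,r)$ of polynomials of degree at most three and total size $\operatorname{poly}(s)$ with two properties. First, $f(y)$ is efficiently recoverable from $\hat f(y,r)$. Second, for uniform $r$, the distribution of $\hat f(y,r)$ depends only on $f(y)$.

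*3) Branching programs.* Entries of matrix powers and determinants [26] have branching programs of polynomial size. So do Boolean formulas of logarithmic depth, over any field. Such formulas can be constructed efficiently for iterated addition, multiplication, comparison and division with remainder of binary integers [27].

## III. Main Results

### A. A Closed-Form Discriminator

Fix $\delta\in(0,1)$ and set
$$L=\lceil\log 2b\rceil,\qquad k=\lceil\tfrac12\log n\rceil,\qquad m=\Big\lceil\frac{16}{\delta\varepsilon\alpha}\Big\rceil .$$
Let $S_0=(1,\dots,n)$. For $\ell\in[L]$, let $S_\ell$ be a list of $m_\ell=2^{L-\ell}m$ indices. All these indices are drawn independently and uniformly from $[n]$. Let $\bar x_\ell$ and $\Sigma_\ell$ be the mean and covariance of the empirical distribution of the updates listed in $S_\ell$.

For a scale $\lambda>0$, put $\Gamma_0=(\Sigma_0/\lambda)^k$ and $\Gamma_\ell=\Sigma_\ell/\lambda$ for $\ell\ge1$. Let $E_\ell$ be a vertical stack of $2^\ell$ identity matrices, and define
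$$P_0=I,\qquad M_\ell=P_\ell+E_\ell\Gamma_\ell E_\ell^T,\qquad P_{\ell+1}=\begin{pmatrix}P_\ell&0\\0&-M_\ell\end{pmatrix}.\tag{2}$$
Every block of $M_\ell$ is a fixed signed sum of $I,\Gamma_0,\dots,\Gamma_\ell$. For example,
$$M_0=I+\Gamma_0,\qquad M_1=\begin{pmatrix}I+\Gamma_1&\Gamma_1\\ \Gamma_1&\Gamma_1-\Gamma_0-I\end{pmatrix}.$$
Given a reference update $u$, the estimate is
$$\nu_\lambda=u+\sum_{\ell=0}^{L}E_\ell^TM_\ell^{-1}E_\ell\,(\bar x_\ell-u).\tag{3}$$
Evaluating (3) amounts to solving one linear system. Its matrix $\operatorname{diag}(M_0,\dots,M_L)$ has fewer than $8b$ block rows.

**Theorem 1.** *Fix any $x_1,\dots,x_n$ in a Euclidean space, any $H$ of size $n-b$, and any $\lambda>0$ with $\lambda\ge4\sigma_H^2$. Let $u$ be independent of the samples, with mean $\mu_u$ and covariance at most $\sigma_u^2I$. The matrices $M_\ell$ are always invertible, and with probability at least $1-\delta$,*
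$$\|\nu_\lambda-\mu_H\|^2\le\frac2\delta\left(\frac{13\,\varepsilon L\lambda}{\alpha}+\frac{34\,\sigma_u^2}{\delta\alpha}+\|\mu_u-\mu_H\|^2\right).$$

*Proof.* See Appendix A. ∎

Theorem 1 allows a corrupt majority, as FLTrust does. Suppose that $u$ averages the gradients of a root sample $D_0$ that is independent of the submitted updates. Then $\sigma_u^2$ scales as $1/|D_0|$. The corresponding term in the convergence bound of [1], which does not require this independence, scales as $d/|D_0|$.

### B. DetFL

With an honest majority, we remove the reference, the scale and the dependence on fresh random samples. An iteration of DetFL has five steps.

- **A.** The users share their updates bit by bit.
- **B.** They compute shares of all inner products.
- **C.** They evaluate (3) for many scales and samples in parallel.
- **D.** They select one result and round its coefficients to integer trust scores.
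- **E.** The federator reconstructs the weighted sum of the updates.

**Theorem 2.** *Fix $\gamma\in(0,1/6]$, and let $b\le(\frac12-\gamma)n$ and $t<n/3$. There are public parameters for which DetFL has the following guarantees.*

1. *Resilience. For all submitted updates and all $H$ of size $n-b$,*
$$\|\nu-\mu_H\|^2\le C_\gamma\Big(\frac bn\,\sigma_H^2\log 2b+1\Big),\tag{4}$$
*where $C_\gamma$ depends only on $\gamma$.*
2. *Perfect security. The federator always obtains $\nu$, and the adversary's view can be simulated exactly. In particular, (1) holds.*
3. *Rounds. The number of rounds is an absolute constant.*
4. *Cost. The scheme makes $O(nd(n+\log q))$ calls to Share, Mult and Open on $O(\log(ndq))$-bit symbols. Its remaining communication is $\operatorname{poly}(n,\log(2dq))$ bits. All computation takes polynomial time.*

*The public parameters are two primes and a list of samples. They are chosen once and may be known to the adversary. A randomly drawn list is suitable with probability at least $1-2^{-n}$.*

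*Proof.* See Appendices B and C. ∎

The additive term in (4) is a constant number of quantization steps in Euclidean norm, over all $d$ coordinates together. Table I omits quantization effects.

**Table I.** Comparison for a small corrupt fraction $\varepsilon$.

| Scheme | Squared error | Revealed besides $\nu$ | Rounds |
|---|---|---|---|
| ByITFL, LoByITFL [1] | $\Omega(b\,\varepsilon\sigma_H^2)$ in the worst case | norms of normalized updates | $O(1)$ |
| Egger and Bitar [7] | $O(\varepsilon\operatorname{tr}\Sigma_H)$ | pairwise distances | $O(1)$ |
| Filters [11]–[13] run inside [16] | $O(\varepsilon\sigma_H^2)$ | nothing | grows with $n$ |
| DetFL | $O(\varepsilon\sigma_H^2\log2b)$ | nothing | $O(1)$ |

### C. Convergence

Let $\theta$ be the quantization step. Let the loss $F$ be bounded below and have an $L_F$-Lipschitz gradient. The federator sets $w_{r+1}=w_r-\theta\nu_r/L_F$.

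**Corollary 1.** *In the setting of Theorem 2, suppose that in each iteration $r$ some set $H_r$ of $n-b$ updates satisfies $\|\theta\mu_{H_r}-\nabla F(w_r)\|\le\zeta$ and $\theta\sigma_{H_r}\le\sigma$. Then*
$$\frac1R\sum_{r=0}^{R-1}\|\nabla F(w_r)\|^2\le\frac{2L_F(F(w_0)-\inf F)}{R}+2\zeta^2+2C_\gamma\big(\varepsilon\sigma^2\log2b+\theta^2\big).$$

*Proof.* See Appendix D. ∎

The loss may be non-convex, the data may be heterogeneous, and the corrupt set may change in every iteration. Under heterogeneity, an error floor of order $\varepsilon\sigma^2$ is unavoidable even without privacy [31].

## IV. The Aggregation Rule

### A. Choice of the Discriminator

The rule of [1] is $\sum_ih(\cos\theta_i)x_i/\sum_ih(\cos\theta_i)$, where $\theta_i$ is the angle between $x_i$ and the reference. No choice of $h$ gives a guarantee like (4).

To see this, let $b<n/2$ and take orthonormal vectors $e_0$, $e_*$ and $e_i$ for $i\in H$. Let the reference be $e_0$. Let the honest updates be $(e_0+e_i)/\sqrt2$, and let all corrupt updates be $(e_0+e_*)/\sqrt2$. All cosines agree, so the rule returns the plain mean whenever it is defined. Here $\sigma_H^2=1/(2(n-b))$. The $e_*$ coordinate alone contributes squared error
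$$\varepsilon^2/2\ \ge\ (b/2)\,\varepsilon\sigma_H^2 .$$

Formula (3) uses the inner products between users as well. It assigns a matrix weight to each subsample mean. A subsample is trusted in the directions where its variance is small, and the remaining weight is passed to the next subsample. Smaller subsamples have noisier means, but the trace of the weight that reaches them decreases at the same rate as their size.

### B. Trust Scores from Inner Products

Append a distinct unit vector to each update, giving $\tilde x_i=(x_i,e_i)\in\mathbb R^{d+n}$. These vectors form a basis of an $n$-dimensional Euclidean space. Their Gram matrix is
$$G=(\langle x_i,x_j\rangle)_{i,j}+I .$$
We apply (3) in this space and use this basis.

Let $\pi_\ell\in\mathbb Q^n$ be the vector of relative frequencies in $S_\ell$. The sample mean has coordinates $\pi_\ell$, and the sample covariance operator has matrix
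$$\big(\operatorname{diag}(\pi_\ell)-\pi_\ell\pi_\ell^T\big)\,G.\tag{5}$$
Formula (3) is unchanged by a common change of basis, since $E_\ell$ only copies a vector and $E_\ell^T$ only adds blocks. It therefore returns a coefficient vector $a$ whose entries are rational functions of $G$. The distance between two estimates with coefficients $a$ and $a'$ is $\|a-a'\|_G$.

### C. Removing the Root Dataset and the Scale

Set $\delta=\gamma/2$ and $s=\max\{1,\lfloor1/(3\varepsilon)\rfloor\}$. A *design* consists of $S_1,\dots,S_L$ and $s$ further independent uniform indices. The mean of the vectors $\tilde x_i$ with these $s$ indices serves as the reference.

The public list contains $N=O(\gamma^{-2}n^2\log(2dq))$ independent designs. Let
$$\Lambda=\{1/n,\ 2/n,\ 4/n,\dots\},$$
ending with the first element that is at least $4(dq^2+1)$. For $\lambda\in\Lambda$ and $j\in[N]$, let $a_{\lambda,j}$ be the coefficient vector obtained from design $j$ at scale $\lambda$. Define
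$$\rho_\lambda^2=\lceil1024/\gamma^2\rceil\,\varepsilon L\lambda .$$

Call $(\lambda,j)$ *consistent* if, for every $\lambda'\ge\lambda$ in $\Lambda$, more than $N/2$ indices $j'$ satisfy
$$\|a_{\lambda,j}-a_{\lambda',j'}\|_G\le2\rho_{\lambda'}.\tag{6}$$
Choose a consistent pair with the smallest $\lambda$, breaking ties by $j$, and let $a$ be its coefficient vector. If there is no such pair, put $a=0$. This selection combines Lepski's method [28] with the usual majority amplification [29].

With $Q=ndq$, the trust scores and the aggregate are
$$\mathrm{TS}_i=\lfloor Qa_i\rfloor,\qquad \nu=\frac1Q\sum_{i=1}^n\mathrm{TS}_i\,x_i.\tag{7}$$
As in [1], trust scores may be negative.

## V. DetFL

The scheme uses a prime $p$ of $O(\log(ndq))$ bits for the updates. It uses a prime $p'$ of $\operatorname{poly}(n,\log(2dq))$ bits for the determinants. We first describe three constant-round subroutines.

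**Bit test.** When a user shares a supposed bit $c$, the users compute and open $c(c-1)$. If the result is nonzero, they replace $c$ by the public constant $0$.

**Eval.** This subroutine evaluates a branching program $f$ on shared inputs $y$. The users generate shared uniform values $z$ and $r$. They compute and open the degree-three encoding of $f(y)+z$ with randomness $r$. They decode $f(y)+z$ and subtract the sharing of $z$, which leaves a sharing of $f(y)$.

**Convert.** This subroutine turns a sharing of $y$ over one prime field into sharings of the bits of $y$ over any prime field.

1. Each user shares the bits of its share of $y$ in the target field. These bits are tested.
2. The submitted values, reduced modulo the source prime, differ from a Reed–Solomon codeword only on $\mathcal T$. The users compute the bits of the syndrome with Eval and open them.
3. The code has distance $n-t>2t$, so everyone recovers the error vector from the syndrome.
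4. Using Eval, the users subtract the errors and interpolate $y$ modulo the source prime.

Steps 2 and 4 evaluate linear combinations modulo a prime, so they have Boolean formulas of logarithmic depth. Opening only the syndrome is an idea from [16]. Signed integers of bounded magnitude are converted after adding a public offset.

### A. Sharing of the Updates

User $i$ shares, over $\mathbb F_p$, the $1+\log q$ bits of each coordinate of $x_i+q\mathbf 1$. After the bit tests, the users form shares of $x_i$ locally. Every submitted update is now in range, including those of $\mathcal T$.

### B. Inner Products

One parallel layer of at most $n^2d$ multiplications gives shares of $G$ over $\mathbb F_p$. The users convert the entries to bits over both fields and recombine them over $\mathbb F_{p'}$.

### C. Evaluation of the Discriminator

The following is done for all $(\lambda,j)$ in parallel. One layer of Eval computes the matrix power $\Gamma_0$. By (2) and (5), the matrices $M_\ell$ are then obtained locally.

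After public denominators are cleared, Cramer's rule expresses $a_{\lambda,j}$ as an integer vector divided by a nonzero integer. These integers are public linear combinations of determinants of order at most $8bn$. A second layer of Eval computes them over $\mathbb F_{p'}$. They are then converted to bits over $\mathbb F_p$.

### D. Selection of the Trust Scores

After cross-multiplication, each test (6) consists of a constant number of layers of integer products, sums and comparisons. Counting the successful tests, selecting the first consistent pair and performing the division in (7) also have formulas of logarithmic depth. Eval therefore yields shares of all $\mathrm{TS}_i$. Neither the scores nor the selected pair are opened.

### E. Private Aggregation

The users compute $\sum_i\mathrm{TS}_ix_i$ with $nd$ parallel multiplications and open it to the federator. The federator lifts it to signed integers and divides by $Q$.

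## VI. Conclusion

High-dimensional robust aggregation reduces to determinants, at the price of a factor $\log2b$ in the squared error. This yields perfect privacy and nearly optimal resilience together in a constant number of rounds.

We have not removed the logarithm, and we do not know whether it is necessary at polynomial cost. The result is asymptotic: the constants and the polynomial overhead in $n$ are large, and we report no experiments. An explicit choice of the public samples also remains open.

## Appendix

### A. Proof of Theorem 1

Write $\mu=\mu_H$ and $\sigma=\sigma_H$. Define
$$A_0=I,\qquad \Delta_\ell=A_\ell(I+\Gamma_\ell A_\ell)^{-1},\qquad A_{\ell+1}=A_\ell-\Delta_\ell .\tag{8}$$
The matrix $\Delta_\ell$ is the weight given to sample $\ell$. The matrix $A_\ell$ is the weight still unassigned before that sample, and it is independent of $S_\ell$.

**Lemma 1.** *The matrices in (8) are well defined and satisfy $0\preceq\Delta_\ell\preceq A_\ell\preceq I$. Each $M_\ell$ is invertible, and $E_\ell^TM_\ell^{-1}E_\ell=\Delta_\ell$.*

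*Proof.* Suppose that $0\preceq A_\ell\preceq I$, and put $K_\ell=A_\ell^{1/2}\Gamma_\ell A_\ell^{1/2}\succeq0$. Then $\det(I+\Gamma_\ell A_\ell)=\det(I+K_\ell)>0$. The identity $A_\ell^{1/2}(I+\Gamma_\ell A_\ell)=(I+K_\ell)A_\ell^{1/2}$ gives
$$\Delta_\ell=A_\ell^{1/2}(I+K_\ell)^{-1}A_\ell^{1/2},\qquad A_{\ell+1}=A_\ell^{1/2}K_\ell(I+K_\ell)^{-1}A_\ell^{1/2}.\tag{9}$$
The first claim follows by induction.

Next suppose that $P_\ell$ is invertible and $E_\ell^TP_\ell^{-1}E_\ell=A_\ell$, as holds for $\ell=0$. Then
$$\det M_\ell=\det P_\ell\cdot\det(I+\Gamma_\ell A_\ell)\ne0,\qquad M_\ell P_\ell^{-1}E_\ell=E_\ell(I+\Gamma_\ell A_\ell).$$
Hence $M_\ell^{-1}E_\ell=P_\ell^{-1}E_\ell(I+\Gamma_\ell A_\ell)^{-1}$. Multiplying on the left by $E_\ell^T$ gives $\Delta_\ell$. Finally, $P_{\ell+1}$ is invertible and
$$E_{\ell+1}^TP_{\ell+1}^{-1}E_{\ell+1}=A_\ell-\Delta_\ell=A_{\ell+1}.\qquad∎$$

By Lemma 1,
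$$\nu_\lambda=\sum_{\ell=0}^L\Delta_\ell\bar x_\ell+A_{L+1}u .$$
The weights in this sum are positive semidefinite and add up to $I$. For any such weights $W_j$, any vectors $v_j$ and any unit vector $y$, Cauchy–Schwarz gives
$$\Big\langle y,\sum_jW_jv_j\Big\rangle\le\sum_j\|y\|_{W_j}\|v_j\|_{W_j}\le\Big(\sum_j\|v_j\|_{W_j}^2\Big)^{1/2}.$$
Consequently,
$$\|\nu_\lambda-\mu\|^2\le\sum_{\ell=0}^L\|\bar x_\ell-\mu\|_{\Delta_\ell}^2+\|u-\mu\|_{A_{L+1}}^2.\tag{10}$$

Set $m_0=n$, and let $\beta_\ell$ be the fraction of entries of $S_\ell$ outside $H$. Sums over $S_\ell$ are taken with multiplicity. A covariance is at most the second moment about any point, so
$$\Sigma_\ell\preceq U_\ell+V_\ell,\qquad U_\ell=\frac1{m_\ell}\sum_{i\in S_\ell,\ i\in H}(x_i-\mu)(x_i-\mu)^T.\tag{11}$$
Here $V_\ell$ is the same sum over the entries outside $H$, and $\operatorname{rank}V_\ell\le\beta_\ell m_\ell$.

**Lemma 2.** *Let $r_\ell=\mathbb E\operatorname{tr}A_\ell$. Then $r_\ell\le4\varepsilon m_\ell$ for $\ell\in[L]$, and $r_{L+1}\le2\varepsilon m$.*

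*Proof.* We have $U_0=\alpha\Sigma_H$ and $\operatorname{rank}V_0\le b$. By Weyl's inequality, all but at most $b$ eigenvalues of $\Sigma_0/\lambda$ are at most $1/4$. At most $n$ eigenvalues are nonzero. Since $A_1=\Gamma_0(I+\Gamma_0)^{-1}$,
$$r_1\le b+n4^{-k}\le b+1\le4\varepsilon m_1 .$$
The last step uses $m_1\ge bm$ and $\varepsilon m\ge16$.

Now let $\ell\ge1$. By (11), $K_\ell$ is at most $A_\ell^{1/2}U_\ell A_\ell^{1/2}/\lambda$ plus a positive semidefinite matrix of rank at most $\beta_\ell m_\ell$. For the largest $\beta_\ell m_\ell$ eigenvalues $x$ of $K_\ell$, use $x/(1+x)\le1$. For the others, use $x/(1+x)\le x$ and Weyl's inequality. Together with (9) and $A_\ell\preceq I$, this gives
$$\operatorname{tr}A_{\ell+1}\le\operatorname{tr}\big(K_\ell(I+K_\ell)^{-1}\big)\le\beta_\ell m_\ell+\frac{\operatorname{tr}(A_\ell U_\ell)}{\lambda}.$$
The matrices $A_\ell$ and $U_\ell$ are independent, and $\mathbb EU_\ell=\alpha\Sigma_H\preceq\frac\lambda4I$. By induction,
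$$r_{\ell+1}\le\varepsilon m_\ell+r_\ell/4\le2\varepsilon m_\ell .$$
The right side equals $4\varepsilon m_{\ell+1}$ for $\ell<L$ and $2\varepsilon m$ for $\ell=L$. ∎

**Lemma 3.** *Let $\mathcal E$ be the event that $1-\beta_\ell\ge\alpha/2$ for all $\ell\in[L]$. Then $\Pr(\mathcal E^c)\le\delta/2$, and*
$$\|\bar x_0-\mu\|_{\Delta_0}^2\le\frac{\varepsilon\lambda}\alpha,\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\|\bar x_\ell-\mu\|_{\Delta_\ell}^2\big]\le\frac{12\,\varepsilon\lambda}\alpha\quad(\ell\in[L]).$$

*Proof.* For $\ell\ge1$, the variable $\beta_\ell$ has mean $\varepsilon$ and variance $\varepsilon\alpha/m_\ell$. Chebyshev's inequality gives
$$\Pr(\mathcal E^c)\le\sum_{\ell=1}^L\frac{4\varepsilon}{\alpha m_\ell}\le\frac{8\varepsilon}{\alpha m}\le\frac\delta2 .$$

Fix $\ell\ge0$, and write $\beta=\beta_\ell$ and $h=1-\beta$. Let $Z$ have columns $(x_i-\bar x_\ell)/\sqrt{m_\ell}$ for $i\in S_\ell$. Then $ZZ^T=\Sigma_\ell$ and $Z\mathbf 1=0$.

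We claim that
$$Z^T\Delta_\ell Z\preceq\lambda I.\tag{12}$$
For $\ell\ge1$, put $Y=A_\ell^{1/2}Z$. By (9), the left side is $Y^T(I+YY^T/\lambda)^{-1}Y$, whose eigenvalues have the form $\lambda x/(1+x)$ with $x\ge0$. For $\ell=0$, they have the form $\lambda x/(1+x^k)$. Both are at most $\lambda$.

Let $z$ have entries $(\mathbf 1[i\notin H]-\beta)/\sqrt{m_\ell}$ for $i\in S_\ell$, and let
$$\xi=\frac1{m_\ell}\sum_{i\in S_\ell,\ i\in H}(x_i-\mu).$$
Then $\|z\|^2=\beta h$, and
$$Zz=-\frac1{m_\ell}\sum_{i\in S_\ell,\ i\in H}(x_i-\bar x_\ell)=h(\bar x_\ell-\mu)-\xi.\tag{13}$$
By (12), $\|Zz\|_{\Delta_\ell}^2\le\lambda\beta h$.

For $\ell=0$, we have $\xi=0$, $\beta=\varepsilon$ and $h=\alpha$. Thus (13) gives the first bound.

For $\ell\ge1$, use (13) and $\Delta_\ell\preceq A_\ell$ to obtain
$$\mathbf 1_{\mathcal E}\|\bar x_\ell-\mu\|_{\Delta_\ell}^2\le\frac{8\|\xi\|_{A_\ell}^2}{\alpha^2}+\frac{4\lambda\beta}\alpha .$$
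The vector $\xi$ is independent of $A_\ell$. It is an average of $m_\ell$ independent centered vectors, each with covariance $\alpha\Sigma_H$. By Lemma 2,
$$\mathbb E\|\xi\|_{A_\ell}^2\le\alpha\sigma^2r_\ell/m_\ell\le4\alpha\varepsilon\sigma^2 .$$
The required expectation is therefore at most $(32\sigma^2+4\lambda)\varepsilon/\alpha\le12\varepsilon\lambda/\alpha$. ∎

Finally, $u$ is independent of $A_{L+1}$, and $A_{L+1}\preceq I$. Lemma 2 gives
$$\mathbb E\|u-\mu\|_{A_{L+1}}^2\le2\varepsilon m\,\sigma_u^2+\|\mu_u-\mu\|^2\le\frac{34\sigma_u^2}{\delta\alpha}+\|\mu_u-\mu\|^2 .$$
By (10) and Lemma 3, $\mathbb E[\mathbf 1_{\mathcal E}\|\nu_\lambda-\mu\|^2]$ is at most the expression in parentheses in Theorem 1. Markov's inequality with failure probability $\delta/2$, together with $\Pr(\mathcal E^c)\le\delta/2$, proves the theorem. ∎

### B. Proof of Theorem 2: Resilience

Let $\tilde\mu_H$ and $\tilde\sigma_H$ refer to the vectors $\tilde x_i$. Appending the unit vectors adds an orthogonal projection to the centered honest Gram matrix. Hence
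$$\tilde\sigma_H^2\le\sigma_H^2+\frac1{n-b}\le dq^2+1.\tag{14}$$

*1) One design.* Fix the updates, a set $H$ of size $n-b$, and $\lambda\in\Lambda$ with $\lambda\ge4\tilde\sigma_H^2$. Call a design *good* if its estimate is within $\rho_\lambda$ of $\tilde\mu_H$.

The reference indices all lie in $H$ with probability at least $1-s\varepsilon\ge\frac12+\gamma$. Condition on this event. The reference is then independent of $S_1,\dots,S_L$ and has mean $\tilde\mu_H$. Since $1/s\le6\varepsilon$, its covariance is at most $\frac32\varepsilon\lambda I$.

Apply Theorem 1 with $\alpha\ge1/2$ and $\delta=\gamma/2$. With conditional probability at least $1-\delta$, the squared error is at most
$$\frac2\delta\Big(26\,\varepsilon L\lambda+\frac{102\,\varepsilon\lambda}\delta\Big)\le\frac{256\,\varepsilon L\lambda}{\delta^2}\le\rho_\lambda^2 .$$
So a design is good with probability at least $(\frac12+\gamma)(1-\frac\gamma2)\ge\frac12+\frac\gamma2$.

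*2) One list for all inputs.* We use a union bound in the manner of Adleman [30]. By Hoeffding's inequality, the probability that at most half the designs are good is at most $e^{-N\gamma^2/2}$.

For a given design, goodness depends only on $(G,H,\lambda)$, and so does the condition $\lambda\ge4\tilde\sigma_H^2$. There are at most $(2dq^2+1)^{n^2}2^n|\Lambda|$ such triples. For a suitable $N=O(\gamma^{-2}n^2\log(2dq))$, with probability at least $1-2^{-n}$, every triple with $\lambda\ge4\tilde\sigma_H^2$ has a strict majority of good designs. Fix a list with this property.

*3) Selection.* Let $\lambda_*$ be the smallest element of $\Lambda$ that is at least $4\tilde\sigma_H^2$. By (14), it exists and satisfies $\lambda_*\le8\sigma_H^2+16/n$.

A good estimate at scale $\lambda_*$ is within $\rho_{\lambda_*}+\rho_{\lambda'}\le2\rho_{\lambda'}$ of every good estimate at any scale $\lambda'\ge\lambda_*$. Its pair is therefore consistent, and the selected pair has scale at most $\lambda_*$.

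By (6), the selected estimate is within $2\rho_{\lambda_*}$ of a strict majority of the estimates at scale $\lambda_*$. At least one of these is good. Thus
$$\Big\|\sum_ia_i\tilde x_i-\tilde\mu_H\Big\|\le3\rho_{\lambda_*}.\tag{15}$$

Dropping the last $n$ coordinates does not increase the error. The rounding in (7) adds at most $n\sqrt d\,q/Q\le1$. Hence $\|\nu-\mu_H\|^2\le18\rho_{\lambda_*}^2+2$. Since $L\le2\log2b$ and $\varepsilon L/n\le1$, this proves (4). ∎

### C. Proof of Theorem 2: Correctness, Privacy and Complexity

*1) Correctness.* The last $n$ coordinates of $\sum_ia_i\tilde x_i$ are the vector $a$. By (14) and (15), $\|a\|\le\operatorname{poly}(n,d,q)$. The entries of $G$, the trust scores and the entries of $Q\nu$ are therefore polynomially bounded. Choose $p$ larger than $n$ and larger than twice this bound.

In Step C, the matrices have order at most $8bn$. After denominators are cleared, their entries have $\operatorname{poly}(n,\log(2dq))$ bits. By Hadamard's inequality, so do all the integers computed in that step. Choose $p'$ larger than twice their maximum possible magnitude, and larger than $n$ and all public denominators.

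The bit tests force every submitted update into range, so these bounds hold whatever the adversary does. Thus every residue that is converted or output determines the intended integer. The denominators in Cramer's rule are nonzero by Lemma 1. No subroutine can fail, so the federator always obtains (7).

*2) IT privacy.* By the composition property in Section II-C, we may treat Share and Mult as ideal functionalities.

The simulator runs the adversary and records the polynomials that it supplies to Share. From Step A and the bit tests, it obtains $x_{\mathcal T}$, submits it, and receives $\nu$. It also tracks the correct shares of $\mathcal T$ in every sharing. These are generated by the simulator, chosen by the adversary, or obtained from earlier shares by known linear operations.

We show that each new observation has a distribution known to the simulator, even conditionally on the honest updates and the view so far.

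- *Share with an honest dealer.* At most $t$ shares are seen. They are uniform and independent of all earlier data. This also holds when the secret is a bit of an earlier share.
- *Mult.* The adversary sees only shares that the simulator already tracks.
- *Open.* Given the opened value and the shares of $\mathcal T$, the refreshed polynomial is uniform. It is not used again. It therefore suffices to simulate the opened value.

Only four kinds of values are opened.

- *A bit test* is zero for an honest dealer. Otherwise it is determined by the polynomial that the adversary supplied.
- *An encoding in Eval* encodes $f(y)+z$. The values $z$ and $r$ contain fresh honest contributions, of which the adversary has seen at most $t$ shares. They are uniform and independent of $y$, the honest updates and the earlier view. The encoding is thus distributed as an encoding of a uniform field element. Parallel calls use independent randomness.
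- *A syndrome in Convert* depends only on the differences between the values submitted by $\mathcal T$ and the correct shares of $\mathcal T$. The simulator knows both.
- *The final sum* is $Q\nu$.

By induction over the protocol, the real and simulated views have the same distribution for every choice of honest updates. This argument does not use the goodness of the public list.

*3) Complexity.* Each of Steps A–E has a constant number of layers of parallel calls to constant-round subroutines. Steps A, B and E make $O(nd(n+\log q))$ calls over $\mathbb F_p$, apart from the conversion of $G$. Everything else acts on $G$ and on the $N|\Lambda|$ candidates. It uses $\operatorname{poly}(n,\log(2dq))$ branching programs, whose sizes and field bit lengths are also $\operatorname{poly}(n,\log(2dq))$. This proves the remaining claims. ∎

### D. Proof of Corollary 1

Put $g_r=\theta\nu_r$. Smoothness gives
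$$F(w_{r+1})\le F(w_r)-\frac{\|\nabla F(w_r)\|^2}{2L_F}+\frac{\|g_r-\nabla F(w_r)\|^2}{2L_F}.$$
By (4),
$$\|g_r-\nabla F(w_r)\|^2\le2\zeta^2+2C_\gamma(\varepsilon\sigma^2\log2b+\theta^2).$$
Summing over $r$ and rearranging proves the claim. ∎

## References

[1] Y. Xia, C. Hofmeister, M. Egger and R. Bitar, "Perfect privacy for discriminator-based Byzantine-resilient federated learning," arXiv:2506.13561, 2025.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[4] P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," *NeurIPS*, 2017.

[5] J. So, B. Güler and A. S. Avestimehr, "Byzantine-resilient secure federated learning," *IEEE JSAC*, 2021.

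[6] T. Jahani-Nezhad, M. A. Maddah-Ali and G. Caire, "Byzantine-resistant secure aggregation for federated learning based on coded computing and vector commitment," 2023.

[7] M. Egger and R. Bitar, "Private aggregation for Byzantine-resilient heterogeneous federated learning," arXiv:2506.09870, 2025.

[8] Y. Allouah et al., "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[9] O. Touat, C. Sabater, M. Maouche and S. Ben Mokhtar, "Giskard: Byzantine robust and private aggregation for large-scale decentralized learning," arXiv:2606.19129, 2026.

[10] X. Cao, M. Fang, J. Liu and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," *NDSS*, 2021.

[11] I. Diakonikolas et al., "Being robust (in high dimensions) can be practical," *ICML*, 2017.

[12] Y. Cheng, I. Diakonikolas and R. Ge, "High-dimensional robust mean estimation in nearly-linear time," *SODA*, 2019.

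[13] Y. Dong, S. Hopkins and J. Li, "Quantum entropy scoring for fast robust mean estimation and improved outlier detection," *NeurIPS*, 2019.

[14] K. A. Lai, A. B. Rao and S. Vempala, "Agnostic estimation of mean and covariance," *FOCS*, 2016.

[15] A.-H. Bateni, A. Minasyan and A. S. Dalalyan, "Nearly minimax robust estimator of the mean vector by iterative spectral dimension reduction," arXiv:2204.02323, 2022.

[16] M. Ben-Or, S. Goldwasser and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," *STOC*, 1988.

[17] D. Beaver, S. Micali and P. Rogaway, "The round complexity of secure protocols," *STOC*, 1990.

[18] Y. Ishai and E. Kushilevitz, "Perfect constant-round secure computation via perfect randomizing polynomials," *ICALP*, 2002.

[19] M. Charikar, J. Steinhardt and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[20] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min and P. Zhao, "High dimensional distributed gradient descent with arbitrary number of Byzantine attackers," arXiv:2307.13352.

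[21] P. Hrubeš and A. Wigderson, "Non-commutative arithmetic circuits with division," *Theory of Computing*, 2015.

[22] R. Cramer and I. Damgård, "Secure distributed linear algebra in a constant number of rounds," *CRYPTO*, 2001.

[23] I. Damgård, M. Fitzi, E. Kiltz, J. B. Nielsen and T. Toft, "Unconditionally secure constant-rounds multi-party computation for equality, comparison, bits and exponentiation," *TCC*, 2006.

[24] G. Asharov and Y. Lindell, "A full proof of the BGW protocol for perfectly secure multiparty computation," *J. Cryptology*, 2017.

[25] R. Cramer, S. Fehr, Y. Ishai and E. Kushilevitz, "Efficient multi-party computation over rings," *EUROCRYPT*, 2003.

[26] M. Mahajan and V. Vinay, "Determinant: Combinatorics, algorithms, and complexity," *Chicago J. Theoret. Comput. Sci.*, 1997.

[27] P. Beame, S. Cook and H. J. Hoover, "Log depth circuits for division and related problems," *SIAM J. Comput.*, 1986.

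[28] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, 1991.

[29] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[30] L. Adleman, "Two theorems on random polynomial time," *FOCS*, 1978.

[31] S. P. Karimireddy, L. He and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.
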